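# A one-step proof of the characterisation of extreme positive extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černý, Bok, Hartman and Hladík proved that a positive extension of an incomplete cooperative game is extreme exactly when its set of coalitions with zero dividend is inclusion-maximal among positive extensions. We obtain both implications from a single rescaling. The proof uses only the definitions and applies to every incomplete game, whether or not its set of positive extensions is bounded.

The second part concerns symmetric convex extensions. We show that the list of extreme games in the arXiv version of their paper is incomplete in general. We replace it with a counting criterion, valid whenever the value of the grand coalition is known.

## 1. Introduction and motivation

An incomplete cooperative game specifies the values of only some coalitions. The model is due to Willson [13], and Masuya and Inuiguchi [11] described its positive extensions when the known values are those of the singletons and the grand coalition.

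Černý, Bok, Hartman and Hladík [4] treated arbitrary families of known coalitions. Their main structural result, [4, Theorem 7], characterises the extreme positive extensions by their zero dividends. It underlies the explicit formulas of that paper, and Černý and Grabisch [5] applied it to player-centered games. Černý [3] has since studied positive extensions through a procedure that assigns dividends.

### 1.1. Motivation

The proof in [4] follows that of the sharp Bondareva–Shapley theorem and needs three lemmas. The first transfers extreme points along a linear bijection. The second, quoted from the literature, describes the vertices of a polyhedron by their tight constraints. The third compares uniqueness and maximality of zero sets.

In dividend coordinates, the theorem is a standard fact about the polyhedron $\{x\ge 0 : Ax=b\}$. The shortest earlier proof we know combines two arguments from linear programming (cf. [2, Chapter 2]):

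- Given a feasible point with smaller support, take a sufficiently small step away from it, which disproves extremality.
- Given a segment through the point, orient it so that some coordinate decreases. Then run a ratio test over the decreasing coordinates to reach a smaller support.

We replace these two constructions with one, which needs no small parameter, no orientation and no separation of coordinates by sign.

The underlying device is classical. Perturbing a measure in both directions by a bounded density goes back at least to Douglas [7] and Lindenstrauss [10]. Related extremality criteria appear in [1] and [9, Theorem 2.6]. Our observation is that, on a finite set, a density of norm exactly one refutes extremality and maximality simultaneously.

### 1.2. Main results and structure of the paper

- Section 2 fixes the notation.
- Section 3 proves [4, Theorem 7] in full generality and deduces the description of all positive extensions by extreme games.
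- Section 4 turns to the other description by extreme games, [4, Theorem 17], which concerns bounded sets of symmetric convex extensions. That statement is false as written. We give counterexamples and prove a corrected characterisation covering every bounded case.

All references to statements in [4] are to its arXiv version.

## 2. Preliminaries

### 2.1. Classical cooperative games

**Definition 1.** A *game* on $N=\{1,\dots,n\}$ is a function $w\colon 2^N\to\mathbb R$ with $w(\emptyset)=0$. The *Harsanyi dividend* of a nonempty coalition $T$ is
$$d_w(T):=\sum_{S\subseteq T}(-1)^{|T\setminus S|}w(S).$$
The game is *positive* if $d_w\ge 0$. Its set of *negligible coalitions* is
$$E(w):=\{T\ne\emptyset : d_w(T)=0\}.$$

The map $w\mapsto d_w$ is linear. It is injective because $w(S)=\sum_{\emptyset\neq T\subseteq S}d_w(T)$. Dividends are always indexed by nonempty coalitions, and inequalities between dividend vectors are coordinatewise.

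### 2.2. Incomplete cooperative games

**Definition 2.** An *incomplete game* $(N,\mathcal K,v)$ consists of a family $\mathcal K\subseteq 2^N$ containing $\emptyset$ and a function $v\colon\mathcal K\to\mathbb R$ with $v(\emptyset)=0$. An *extension* is a game that agrees with $v$ on $\mathcal K$. We write $P^n(v)$ for the set of positive extensions.

**Definition 3.** A member of a convex set of games is an *extreme game* if it is not of the form $\lambda w+(1-\lambda)w'$ with $0<\lambda<1$ and distinct $w,w'$ in the set.

## 3. Positive extensions

### 3.1. Extreme games

**Theorem 1** ([4, Theorem 7]). *Let $(N,\mathcal K,v)$ be an incomplete game and let $e\in P^n(v)$. Then $e$ is an extreme game of $P^n(v)$ if and only if $E(e)$ is inclusion-maximal, that is, no $w\in P^n(v)$ satisfies $E(e)\subsetneq E(w)$.*

*Proof.* We show that if either property fails, then both fail.

If either fails, there is $w\in P^n(v)$ with $w\ne e$ and $E(e)\subseteq E(w)$. For maximality this is immediate. For extremality, take $w$ from $e=\lambda w+(1-\lambda)w'$ and note that $0\le\lambda d_w\le d_e$.

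The vector $d_{w-e}$ is nonzero and vanishes on $E(e)$. Hence some multiple $h$ of $w-e$ satisfies
$$\max_{T\notin E(e)}\frac{|d_h(T)|}{d_e(T)}=1. \tag{1}$$
Since $h$ vanishes on $\mathcal K$ and $|d_h|\le d_e$, the distinct games $e+h$ and $e-h$ lie in $P^n(v)$, and their dividends vanish on $E(e)$. Their midpoint is $e$, so $e$ is not extreme. One of them has a further zero dividend at a coalition attaining (1), so $E(e)$ is not maximal. ∎

### 3.2. Description of the set of positive extensions

In [4], the passage from extreme games to the whole set relies on the theorem that a bounded polyhedron is the convex hull of its vertices. For completeness, we derive it from Theorem 1 by the usual subtraction argument, familiar from the decomposition of doubly stochastic matrices.

Let $R$ be the cone of positive games that vanish on $\mathcal K$. If $N\in\mathcal K$, then $R=\{0\}$, since the dividends of a game sum to its value at $N$.

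**Corollary 2.** *The members of $P^n(v)$ are exactly the sums of a convex combination of extreme games of $P^n(v)$ and a game from $R$. In particular, if $N\in\mathcal K$, then $P^n(v)$ is the convex hull of its extreme games.*

*Proof.* Every such sum is a positive extension. Conversely, let $w\in P^n(v)$. We use induction on the number of nonzero dividends of $w$.

Choose $e\in P^n(v)$ with $E(e)\supseteq E(w)$ and $|E(e)|$ as large as possible. By Theorem 1, $e$ is extreme. If $d_e\le d_w$, then $w-e\in R$ and we are done. Otherwise
$$\lambda:=\min_{T\notin E(e)}\frac{d_w(T)}{d_e(T)}$$
lies in $(0,1)$, and $w':=(w-\lambda e)/(1-\lambda)$ is a positive extension with $E(w)\subsetneq E(w')$. The claim holds for $w'$ by induction, and therefore for $w=\lambda e+(1-\lambda)w'$. ∎

## 4. Symmetric convex extensions

A game $w$ is *convex* if $w(S)+w(T)\le w(S\cup T)+w(S\cap T)$ for all $S,T\subseteq N$. It is *symmetric* if $w(S)=s(|S|)$ for some $s\colon\{0,\dots,n\}\to\mathbb R$, and we then identify it with $s$. In this section, $[a,b]$ denotes an interval of integers.

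**Definition 4.** For $s\colon[0,n]\to\mathbb R$ and $0<k<n$, put
$$c_s(k):=s(k-1)-2s(k)+s(k+1).$$
We call $k$ a *break* of $s$ if $c_s(k)\ne0$, and we write $B(s)$ for the set of breaks.

It is well known that a symmetric game is convex exactly when $c_s\ge0$. Indeed, if $|S\cap T|=a$, $|S|=a+p$ and $|T|=a+q$, the slack in the convexity inequality is
$$\sum_{i=0}^{p-1}\sum_{j=0}^{q-1}c_s(a+i+j+1),$$
and the case $p=q=1$ isolates each term.

A *symmetric incomplete game* has $v(S)=\sigma(|S|)$ for $S\in\mathcal K$, where $\sigma$ is defined on the set $\mathcal X=\{|S|:S\in\mathcal K\}$ of known sizes. Its symmetric convex extensions thus form the set
$$C^n_\sigma(v)=\{s : s|_{\mathcal X}=\sigma,\ c_s\ge0\}.$$
If this set is nonempty and bounded, then $n\in\mathcal X$, since otherwise $s(n)$ could be increased freely.

### 4.1. Counterexamples

Suppose that $C^n_\sigma(v)$ is nonempty and bounded. Let $\overline s$ be the piecewise linear interpolant of $\sigma$. For $k\notin\mathcal X$, let $s^k$ be the piecewise linear interpolant obtained after also prescribing the least feasible value at $k$. According to [4, Theorem 17], these are all the extreme games.

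**Example 1** (exponentially many extreme games). Let $r\ge2$ and $n=3r-1$. Let the unknown sizes be $1,4,\dots,3r-2$, and put $\sigma(m)=m^2$ at all other sizes.

Write $s(k)=k^2+t_k$ for unknown $k$. Each inequality $c_s(m)\ge0$ involves exactly one unknown, and together they say that $-2\le t_k\le1$ for every unknown $k$. So $C^n_\sigma(v)$ is a cube with $2^r$ extreme games, whereas the list has $r+1$ members.

**Example 2** (consecutive unknown sizes). Let $n=5$, $\mathcal X=\{0,1,4,5\}$ and $\sigma(m)=m^2$. For $(x,y)=(s(2),s(3))$, the constraints are
$$x\ge2,\qquad 2x\le y+1,\qquad 2y\le x+16,\qquad y\ge7.$$
The games $\overline s$, $s^2$ and $s^3$ correspond to $(6,11)$, $(2,9)$ and $(4,7)$. The vertex $(2,7)$ is missing.

### 4.2. Extreme games

The correct criterion compares the number of breaks with the number of known sizes. It is a condition of the Schoenberg–Whitney type [12] for linear splines, and we prove it directly. Its instance $[a,b]=[0,n]$ parallels the known bound on the number of knots of extreme interpolants minimising the total variation of the slope; see [8] and [6, Theorem 1].

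**Theorem 3.** *Consider a symmetric incomplete game with $n\in\mathcal X$, and put $\mathcal X^\circ:=\mathcal X\setminus\{0,n\}$. A game $s\in C^n_\sigma(v)$ is extreme if and only if*
$$|B(s)\cap[a,b]|\le|\mathcal X^\circ\cap[a,b]|\qquad\text{for all }a<b\text{ in }\mathcal X. \tag{2}$$

*Proof.* The game $s$ fails to be extreme exactly when there is a function $h$ with
$$h\ne0,\qquad h|_{\mathcal X}=0,\qquad B(h)\subseteq B(s). \tag{3}$$
Indeed, if $s$ lies inside a segment of $C^n_\sigma(v)$ with endpoint $t$, then $h=t-s$ satisfies (3). Conversely, a function satisfying (3) can be rescaled so that $|c_h|\le c_s$, and then $s\pm h\in C^n_\sigma(v)$.

Suppose that (2) fails for some $a<b$. For $0<k<n$, the function
$$g_k(m):=\min(k,m)\,\bigl(n-\max(k,m)\bigr)$$
vanishes at $0$ and $n$ and has $k$ as its only break. These functions are therefore linearly independent. As there are more unknowns than equations, some nonzero combination $h$ of the $g_k$ with $k\in B(s)\cap[a,b]$ vanishes on $\mathcal X^\circ\cap[a,b]$. On each of $[0,a]$ and $[b,n]$, this $h$ is affine and zero at the endpoints, hence zero throughout. Thus (3) holds.

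Now suppose that $h$ satisfies (3). Call an interval between consecutive elements of $\mathcal X$ *active* if $h$ is not identically zero on it. Let $[a,b]$ be the union of a maximal run of consecutive active intervals, and let $q\ge 1$ be their number. We find the following breaks of $h$ in $[a,b]$.

- In each active interval, the leftmost maximiser of $|h|$ is an interior point and a break. This gives $q$ breaks at which $h\neq0$.
- If $a>0$, then $h(a-1)=h(a)=0$ by maximality of the run. So the point just before the first nonzero value of $h$ in $[a,b]$ is a break.
- If $b<n$, the point just after the last nonzero value of $h$ in $[a,b]$ is likewise a break.

These breaks are distinct. With $\ell:=|\{a,b\}\cap\mathcal X^\circ|$, we obtain
$$|B(s)\cap[a,b]|\ge q+\ell>q-1+\ell=|\mathcal X^\circ\cap[a,b]|,$$
so (2) fails. ∎

When $n\in\mathcal X$, a function $h$ with $h|_{\mathcal X}=0$ and $c_h=0$ is zero. The proofs of Theorem 1 and Corollary 2 therefore apply with $c$ in place of $d$. In particular, a bounded $C^n_\sigma(v)$ is the convex hull of its members that satisfy (2).

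## 5. Conclusion

The characterisation of extreme positive extensions follows from the single normalisation (1), with no polyhedral theory and no boundedness assumption. For symmetric convex games with known grand coalition, second differences play the role of dividends, and extremality can be decided by counting breaks. As Example 1 shows, a list of all extreme games may be exponentially long even in this symmetric setting.
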